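# Erlang Loss Bounds on the Value of Clairvoyance in Age Aware Content Fetching and Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sensing-as-a-Service model of Koley, Krishna, Singh and Mahendran, a provider pays a fixed cost to fetch and broadcast a content, and an age cost whenever a Bernoulli request meets a stale copy. We ask how far the optimal average cost can fall if the provider knows all future requests. The answer is governed by Erlang's loss function $B$, interpolated linearly in the number of servers. For one user with any nondecreasing age cost, and for heterogeneous users with a common freshness deadline, the worst-case relative saving is exactly $\beta=\max_{k\ge1}B(k,k-1)\approx22.2\%$. For any number of homogeneous users the saving is below $29\%$, and its worst case tends to $\beta$ as the request probability tends to zero. For arbitrary heterogeneous users it is at most $B(k,k)$, where $k$ is the fetching cost divided by the largest relevant cost of one request. This bound is asymptotically tight as $k\to\infty$. The examples matching these constants use deadline costs, which are not convex. For linear costs and a fetching cost proportional to the number of users $N$, we show that the resulting $O(N^{-1/2})$ bound has the right worst-case order.

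## I. Introduction

Real-time monitoring services must keep their users' copies of sensor data fresh without acquiring the data too often. In a Sensing-as-a-Service system this task falls to a sensor cloud service provider (SCSP), which buys measurements from a sensor and broadcasts them. Each broadcast refreshes every user. Each request answered from an old copy incurs a penalty that grows with its version age of information (VAoI).

Koley et al. [1] model this trade-off as a Markov decision process. They derive its optimal threshold policy and propose a Whittle index heuristic. No policy with the same information can improve on their optimum. However, monitoring queries are often issued by software and could be announced in advance. The SCSP could then fetch just before a cluster of requests.

We bound what such knowledge is worth. We prove lower bounds on the cost of an SCSP that knows the entire request sequence, and we construct examples that match them. The bounds apply to every scheme based on request forecasts or reservations.

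### A. Related work

Liu et al. [2] prove that a threshold policy is optimal for a single Bernoulli request stream. They find by simulation that it is close to the offline optimum. We determine the worst case of this comparison.

With a common deadline, our problem is Fleischer's Bahncard problem [3] with a full discount. Karlin et al. [4] give the optimal randomized competitive ratio $e/(e-1)\approx1.582$ for that problem, which limits the saving to $36.8\%$. We show that for i.i.d. requests the exact ratio is $1/(1-\beta)\approx1.286$.

Lu et al. [5] compare online and offline costs for TCP acknowledgment with Poisson arrivals. Christou et al. [6] study lookahead in batching. In those models a service clears past requests, whereas a fetch protects future ones.

Erlang's function appears in guarantees for reusable resources. Levi and Radovanović [7] use $B(k,k)$, and Besbes et al. [8] obtain a $15/19$ guarantee for static pricing from $B(k,k-1)$ at integer $k$. There the loss system is the system being controlled. Our model has no servers, and the loss system is a dual certificate against the offline optimum. Our worst case has a non-integer $k$.

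The tools we use are classical. They are chain–antichain duality [9], greedy interval packing [10], mean-preserving spreads as in prophet inequalities [11], truncated product forms [12], and the insensitivity of Erlang's formula [13].

### B. Our Contributions

1. For homogeneous users with nondecreasing age costs, we show that clairvoyance saves less than $29\%$, even relative to the best single-threshold policy. For one user the bound is $\beta$ (Theorem 1).
2. For heterogeneous users, we prove the bound $\beta$ under a common deadline (Theorem 2) and the bound $B(k,k)$ in general (Theorem 3). The latter implies that periodic fetching is asymptotically optimal in the many-user scaling simulated in [1].
3. Using deadline costs, we show that $\beta$ is exact and that $B(k,k)$ is asymptotically exact. Using linear costs, we show that the many-user rate $N^{-1/2}$ is attained (Theorem 4).

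## II. System Model

We use the model of [1], with $N$ users and slots $t=1,2,\dots$.

*Content requests.* The indicators $s_i(t)$ are independent Bernoulli$(q_i)$ variables with $0<q_i<1$. We write $M(t)=\sum_i s_i(t)$.

*Age dynamics.* The content changes with probability $p$ in each slot. The SCSP does not observe these changes between fetches. Let $A(t)$ be the number of slots since the latest fetch at or before $t$, so that $A(t)=0$ in a slot with a fetch. There is an initial fetch in slot $0$.

*Costs.* A fetch and broadcast costs $C_f>0$. A request of user $i$ at age $\tau\ge1$ has expected cost $C_i(\tau)=\mathbb E[C_{a_i}(V)]$, where $V\sim\text{Binomial}(\tau,p)$ is the VAoI. We set $C_i(0)=0$. We assume only that the $C_i$ are finite, nondecreasing and not all zero, which includes the convex costs of [1]. A *deadline cost* is $C_i(\tau)=w_i\mathbf 1\{\tau\ge\ell\}$. It arises from a step function $C_{a_i}$ when $p=1$.

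A schedule with $F$ fetches in slots $0,\dots,n$ costs
$$J_n=C_fF+\sum_{t=1}^n\sum_{i=1}^N s_i(t)\,C_i(A(t)).$$

*Policies.* A causal policy decides in slot $t$ from the requests up to slot $t$. Let $\theta^*$ be the infimum of $\limsup_n\mathbb E[J_n]/n$ over causal policies. This is the optimal cost of [1]. A clairvoyant SCSP knows all requests, but not the content updates. Its cost and relative saving are
$$\theta_c=\liminf_{n\to\infty}\frac1n\,\mathbb E\Big[\min_{\text{schedules}}J_n\Big],\qquad S=1-\frac{\theta_c}{\theta^*}.$$
Planning in long blocks approaches $\theta_c$ with finite advance notice.

## III. Lower Bounds on the Clairvoyant Cost

For an integer $j\ge0$ and a load $a\ge0$, Erlang's loss function is
$$B(j,a)=\frac{a^j/j!}{\sum_{i=0}^j a^i/i!}.$$
We extend it to real $k\ge0$ by linear interpolation in the first argument. It is nonincreasing and $1$-Lipschitz in $k$.

Let $\psi(x)=x/(e^x-1)$, with $\psi(0)=1$. This function is decreasing and satisfies $1-x/2\le\psi(x)\le1$ for $x\ge0$. Define
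$$\beta=\sup_{a\ge0}B(a+1,a),\qquad \gamma=\sup_{a\ge0}B\big(a+\psi(a/2),a\big).$$
Numerically, $\beta\approx0.2223$ and $\gamma\approx0.2898$ (Section V).

**Lemma 1.** If $k\ge a>0$, then $B(k,a)\le a^{-1/2}$.

*Proof.* It suffices to treat integers $j\ge a-1$. Put $y=aB(j,a)$. A Poisson$(a)$ variable conditioned to be at most $j$ has mean $a-y$ and variance $a-y-y(j-a+y)$. The variance is nonnegative, so $y^2\le y(1+j-a+y)\le a$. ∎

### A. Homogeneous users

Let $q_i=q$ and $C_i=C$ for all $i$. Write
$$\lambda=Nq,\quad q'=1-(1-q)^N,\quad \Delta_\ell=C(\ell)-C(\ell-1),\quad k_\ell=\frac{\lambda}{q'}+\lambda(\ell-1).$$
Koley et al. divide the fetching cost among the users. We instead divide the age cost among the ages, by writing $C(\tau)=\sum_{\ell\ge1}\Delta_\ell\mathbf 1\{\tau\ge\ell\}$.

The *single-threshold policy* $\pi_T$ fetches in the first slot that has a request and lies at least $T$ slots after the previous fetch. Let $\theta_s\ge\theta^*$ be the infimum of its average cost over $T\ge1$.

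**Lemma 2.** For every $f>0$,
$$\theta_s\le C_ff+\sum_{\ell\ge1}\Delta_\ell(\lambda-k_\ell f)^+. \tag{1}$$

*Proof.* A cycle of $\pi_T$ has mean length $T-1+1/q'$, so its fetch rate is $f_T=\lambda/k_T$. A cycle contains on average $\lambda(T-\ell)^+=(k_T-k_\ell)^+$ requests served at age at least $\ell$. By the renewal reward theorem, the right side of (1) at $f=f_T$ is the cost of $\pi_T$. The right side is affine on each $[f_{T+1},f_T]$ and increasing on $[f_1,\infty)$. These intervals cover $(0,\infty)$. ∎

To bound the clairvoyant cost, we select many requests in such a way that no fetch can protect more than a few of them. Given a binary sequence and integers $j,d\ge0$, the *$(j,d)$ rule* admits a $1$ if and only if fewer than $j$ were admitted in the preceding $d$ positions. Any $d+1$ consecutive positions then contain at most $j$ admissions.

**Lemma 3.** Apply the $(j,d)$ rule to an i.i.d. Bernoulli$(q)$ sequence, and let $b_i=\binom di q^i(1-q)^{d-i}$. Its stationary blocking probability is
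$$\tilde B_{d,q}(j)=\frac{(1-q)b_j}{\sum_{i<j}b_i+(1-q)b_j}\le B(j,qd).$$

*Proof.* See Appendix A.

Now consider any random schedule, which may depend on the future. Let $f=\mathbb E[F]/n$. Let $ng_\ell$ be the expected number of requests in slots $1,\dots,n$ that are served at age at least $\ell$. Then
$$\frac{\mathbb E[J_n]}n=C_ff+\sum_{\ell\ge1}\Delta_\ell g_\ell. \tag{2}$$

**Lemma 4.** Let $a_\ell=q(N\ell-1)$. For every $\ell\ge1$ and real $k\ge0$,
$$kf+g_\ell\ge\lambda\big(1-B(k,a_\ell)\big).$$
Moreover, $kf+g_1\ge\mathbb E[\min\{M(1),k\}]$.

*Proof.* List the $Nn$ request indicators by slot and then by user. Run the $(j,N\ell-1)$ rule on this list from an independent stationary initial state. By Lemma 3, it admits at least $n\lambda(1-B(j,a_\ell))$ requests in expectation.

A request served at age less than $\ell$ lies in a window of $\ell$ slots that begins with a fetch. Each such window contains at most $j$ admitted requests. So on every sample path, all but at most $jF$ admitted requests are served at age at least $\ell$. This proves the first claim for integers, and interpolation gives it for real $k$.

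The second claim holds because each slot either has a fetch or serves all its requests at age at least $1$. ∎

Lemma 2 uses one fetch rate for all ages. Comparing it with Lemma 4 at each age gives the following theorem.

**Theorem 1.** Consider $N$ homogeneous users with any nondecreasing age cost and any $C_f>0$. Let $x=(N-1)q$ and
$$\epsilon=\min\{\beta+x/2,\ \gamma,\ x^{-1/2}\},$$
where $0^{-1/2}=\infty$. Then $\theta_c\ge(1-\epsilon)\theta_s$, and hence $S\le\epsilon$. In particular, $S\le\beta$ for one user.

*Proof.* See Appendix B.

### B. Heterogeneous users

Under a common deadline, the constant $\beta$ holds for arbitrary weights and request probabilities.

**Theorem 2.** If $C_i(\tau)=w_i\mathbf 1\{\tau\ge\ell\}$ for all $i$, then $S\le\beta$.

*Proof.* Let $W(t)=\sum_iw_is_i(t)$, and let $W$ have the same distribution. By continuity, there is a $w>0$ such that
$$C_f=w+(\ell-1)r,\qquad\text{where } r=\mathbb E[\min\{W,w\}].$$
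Consider the causal policy that fetches when at least $\ell$ slots have elapsed and $W(t)\ge w$. Let $h=\mathbb P(W\ge w)$. If $h=0$, its average cost is $\mathbb E[W]=r$. Otherwise a cycle has mean length $\ell-1+1/h$ and mean cost
$$C_f+(r-wh)/h=r(\ell-1+1/h).$$
In both cases $\theta^*\le r$.

Given the requests, draw independent variables $u(t)\sim\text{Bernoulli}(\min\{W(t),w\}/w)$. Unconditionally they are i.i.d. Bernoulli$(q)$, with $q=r/w\in(0,1)$. The optimal clairvoyant schedule is a function of the requests. So replacing $W(t)$ by $wu(t)$ does not increase its expected cost.

Apply Lemma 4 to the single stream $u$, with $k=C_f/w=1+q(\ell-1)$. It gives
$$\theta_c\ge wq\big(1-B(k,k-1)\big)\ge(1-\beta)r.\qquad∎$$

For general costs we compare with periodic fetching. Let
$$m(\tau)=\sum_iq_iC_i(\tau),\qquad \theta_{\rm per}=\inf_{T\ge1}\frac1T\Big(C_f+\sum_{\tau<T}m(\tau)\Big)\ge\theta^*.$$
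Let $L$ be the least age with $m(L)\ge\theta_{\rm per}$. It exists for deadline costs. It also exists for unbounded costs, where it is the smallest optimal period.

**Theorem 3.** Consider arbitrary heterogeneous users for which $L$ exists, and let $k=C_f/\max_iC_i(L)$. Then
$$\theta_c\ge\big(1-B(k,k)\big)\theta_{\rm per}.$$
Hence $S\le B(k,k)\le k^{-1/2}$.

*Proof.* See Appendix C.

**Remark 1 (Many users).** Take finitely many user classes in fixed proportions, with convex increasing costs and $C_f=NC_1$. Then $L$ does not depend on $N$, and $k$ is proportional to $N$. So $\theta_{\rm per}\le(1+O(N^{-1/2}))\theta_c$. Simulations in [1, Remark 3] indicate that the optimal policy becomes periodic in this scaling. Theorem 3 shows that a periodic policy is asymptotically optimal even against a clairvoyant SCSP.

## IV. Tightness of the Bounds

For one user with a deadline, the admission rule also yields a schedule. We extend $\tilde B_{d,q}$ to real arguments by linear interpolation.

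**Lemma 5.** For one user with $C(\tau)=\mathbf 1\{\tau\ge\ell\}$ and $C_f=k$,
$$\theta_c\le q\big(1-\tilde B_{\ell-1,q}(k)\big).$$

*Proof.* Write $k=j+\alpha$ with $j=\lfloor k\rfloor$. Take $j+1$ servers, all initially free. Each request takes the lowest-numbered free server and holds it for $\ell$ slots, including its own. It is lost if no server is free. The first $j$ servers implement the $(j,\ell-1)$ rule, and all of them together implement the $(j+1,\ell-1)$ rule.

Let $Y(t)$ count the admissions up to slot $t$, with weight $1$ on the first $j$ servers and weight $\alpha$ on the last. Put $Y(t)=0$ for $t\le0$. In each slot $t$ there are two cases.

1. There is no request, or one of the first $j$ servers takes it. Then $Y(t)=Y(t-1)+s(t)$.
2. A request finds the first $j$ servers busy. After it is processed, every server holds exactly one request from slots $t-\ell+1,\dots,t$. So $Y(t)=Y(t-\ell)+k$.

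Build a schedule backward from $t=n$. In Case 1, pay at most $s(t)$ and move to $t-1$. In Case 2, fetch in slot $\max\{t-\ell+1,1\}$ and move to $t-\ell$. Including the initial fetch, this schedule costs at most $k+Y(n)$. By Lemma 3 and the ergodic theorem, $\mathbb E[Y(n)]/n\to q(1-\tilde B_{\ell-1,q}(k))$. ∎

**Theorem 4.** Consider homogeneous users.

1. Fix $N$ and $a>0$. Let $C(\tau)=\mathbf 1\{\tau\ge\ell\}$ and $C_f=1+q'(\ell-1)$. If $q\to0$ and $q'(\ell-1)\to a$, then $\liminf S\ge B(a+1,a)$.
2. Fix $k>0$. Let $N=1$, $C(\tau)=\mathbf 1\{\tau\ge\ell\}$, $C_f=k$ and $q=k/\ell$. Then $\theta_c/\theta_{\rm per}\to1-B(k,k)$ as $\ell\to\infty$.
3. Fix $q$. Let $C(\tau)=\tau$ and $C_f=Nq$. Then $S\ge0.01\sqrt{(1-q)/(Nq)}$ for all large $N$.

*Proof.* See Appendix D.

**Corollary 1.**

1. The supremum of $S$ equals $\beta$ over single-user instances, and also over common-deadline instances.
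2. For each $N$, the supremum of $S$ over homogeneous instances with request probability $q$ tends to $\beta$ as $q\to0$.
3. Among instances with a given $k>1$ in Theorem 3, the supremum of $S$ lies between $B(k,k-1)$ and $B(k,k)$. It is therefore $(1+o(1))\sqrt{2/(\pi k)}$ as $k\to\infty$.

*Proof.* Combine Theorems 1–3 with part 1 of Theorem 4. For the last claim, choose $q'(\ell-1)=k-1$ exactly. The asymptotic form follows from the local and ordinary central limit theorems for the Poisson distribution. ∎

## V. Numerical Results

The theorems use only the definitions of $\beta$ and $\gamma$. Their decimal values come from evaluating the two explicit functions of one variable. By Lemma 1, both suprema are attained with $a\le21$. The table gives their maxima according to the range of the first argument of $B$.

| First argument | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $\ge5$ |
|---|---|---|---|---|---|
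| $B(a+1,a)$ | 0.212 | **0.2223** | 0.217 | 0.208 | <0.21 |
| $B(a+\psi(a/2),a)$ | 0.269 | **0.2898** | 0.286 | 0.276 | <0.27 |

The corresponding cost ratios are $1/(1-\beta)\approx1.286$ and $1/(1-\gamma)\approx1.408$. The maximizer for $\beta$ is close to $a=3/2$, where
$$B(5/2,3/2)=\frac12\Big(\frac9{29}+\frac9{67}\Big)=\frac{432}{1943}.$$
Thus, for one user, advance notice is most useful when a deadline window holds about $1.5$ requests and a fetch costs about $2.5$ missed deadlines.

For $k=100$, Corollary 1 places the worst-case heterogeneous saving between about $7.0\%$ and $7.6\%$. For parameters like those simulated in [1], take $N=C_f=1000$, $q=0.12$, $p=0.7$ and $C_a(V)=10V$. Then $L=2$ and $k=1000/14$, so no request forecast can save more than $9\%$.

## VI. Conclusion

We bounded how far knowledge of future requests can reduce the optimal cost of [1]. The bound is exact for one user, for a common deadline, and for homogeneous users in the limit of rare requests. It is asymptotically exact for heterogeneous users whose individual costs are small relative to $C_f$.

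We have not determined the exact constant for homogeneous users over all request probabilities, which lies between $\beta$ and $\gamma$. The exact constants for unrestricted heterogeneous users and for convex costs also remain open.

## Appendix A. Proof of Lemma 3

The cases $j=0$ and $j>d$ are immediate, so let $1\le j\le d$.

*Stationary distribution.* The last $d$ admission indicators form a finite Markov chain. It has a unique stationary distribution, because the zero word is reachable from every state. Give a word with $i<j$ ones the weight $q^i(1-q)^{d-i}$. Give a word with $j$ ones the weight $q^j(1-q)^{d+1-j}$.

Append the next admission indicator. Every word of length $d+1$ with $i\le j$ ones then has weight $q^i(1-q)^{d+1-i}$. These weights are symmetric in the positions. So deleting the first letter gives the same distribution as deleting the last, which proves stationarity. The rule blocks exactly in the states with $j$ ones, and the formula follows.

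*Comparison with Erlang's function.* Let $a=qd$, $R_j=1/\tilde B_{d,q}(j)-1$ and $Q_j=1/B(j,a)-1$. Then $R_0=Q_0=0$, and for $0\le j<d$,
$$R_{j+1}=\frac{(j+1)\big(1+(1-q)R_j\big)}{a-jq},\qquad Q_{j+1}=\frac{(j+1)(1+Q_j)}a.$$
We show $R_j\ge Q_j$ by induction. For the inductive step it suffices that
$$a\big(1+(1-q)Q_j\big)\ge(a-jq)(1+Q_j).$$
This is equivalent to $a(1-B(j,a))\le j$. That holds because its left side is the mean of a Poisson$(a)$ variable conditioned to be at most $j$. ∎

## Appendix B. Proof of Theorem 1

We first show that every schedule satisfies
$$k_\ell f+g_\ell\ge(1-\epsilon)\lambda\quad\text{for all }\ell\ge1. \tag{3}$$
Since
$$\frac{q'}\lambda=\int_0^1(1-qy)^{N-1}dy\le\int_0^1e^{-xy}dy,$$
we have $k_1\ge x+\psi(x)$. Also $a_\ell=x+\lambda(\ell-1)$. Therefore
$$k_\ell\ge a_\ell+\psi(x),\qquad a_\ell\ge\ell x. \tag{4}$$
We apply Lemma 4 with $k=k_\ell$ and treat the three terms of $\epsilon$ separately.

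*The term $\beta+x/2$.* By (4) and the Lipschitz property,
$$B(k_\ell,a_\ell)\le B(a_\ell+1,a_\ell)+1-\psi(x)\le\beta+x/2.$$

*The term $x^{-1/2}$.* By (4), $k_\ell\ge a_\ell\ge x$, so Lemma 1 applies.

*The term $\gamma$.* For $\ell\ge2$, (4) gives $k_\ell\ge a_\ell+\psi(a_\ell/2)$. So $B(k_\ell,a_\ell)\le\gamma$.

For $\ell=1$ we use the second claim of Lemma 4. Write $M=M(1)$. It suffices to show that $\mathbb E[(M-k_1)^+]\le\gamma\lambda$. This is trivial for $N=1$, so let $x>0$.

Conditionally on $M\ge1$, the variable $M$ has mean $k_1$ and second moment $k_1(1+x)$. The expected positive part of a centered variable is at most half its standard deviation. Using $k_1\ge x/(1-e^{-x})$, we obtain
$$\frac{\mathbb E[(M-k_1)^+]}\lambda\le\frac12\sqrt{\frac{1+x}{k_1}-1}\le\frac12\sqrt{\frac{1-(1+x)e^{-x}}x}\le\frac1{2\sqrt3}.$$
The last step is the inequality $(1-x/3)e^x\le1+x$. For $x\le2$, the power series bounds its left side by $1+2x/3+x^2/6\le1+x$. For $x\ge2$, its left side is decreasing. Finally,
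$$\frac1{2\sqrt3}<0.289<B\big(2+\psi(1),2\big)\le\gamma.$$
This proves (3).

Let $c=1-\epsilon$. By (3) and $g_\ell\ge0$, we have $g_\ell\ge c(\lambda-k_\ell f/c)^+$. Substitute this in (2) and apply Lemma 2 at $f/c>0$:
$$\frac{\mathbb E[J_n]}n\ge c\Big(C_f\frac fc+\sum_{\ell\ge1}\Delta_\ell\Big(\lambda-k_\ell\frac fc\Big)^+\Big)\ge c\,\theta_s.\qquad∎$$

## Appendix C. Proof of Theorem 3

We use the following form of Erlang's formula [13]. Consider a stationary loss system with $j$ servers, Poisson arrivals of rate $\nu$, and i.i.d. holding times of finite mean $h$. It admits customers at rate $\nu(1-B(j,\nu h))$.

*Splitting the costs.* Let $w=\max_iC_i(L)$. Define $\mu_\ell=m(\ell)-m(\ell-1)$ for $1\le\ell<L$, and $\mu_L=\theta_{\rm per}-m(L-1)$. By the definition of $\theta_{\rm per}$,
$$\sum_{\ell=1}^L\mu_\ell=\theta_{\rm per},\qquad \sum_{\ell=1}^L\ell\mu_\ell=L\theta_{\rm per}-\sum_{\tau<L}m(\tau)\le C_f. \tag{5}$$
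Let $r_{i\ell}=(C_i(\ell)-C_i(\ell-1))/w$ for $\ell<L$. Define $r_{iL}$ by the same expression multiplied by $\mu_L/(m(L)-m(L-1))$, a factor in $(0,1]$. Then
$$\sum_iq_ir_{i\ell}=\frac{\mu_\ell}w,\qquad\sum_{\ell\le\min\{\tau,L\}}r_{i\ell}\le\min\Big\{1,\frac{C_i(\tau)}w\Big\}. \tag{6}$$

*Replacing requests by Poisson points.* Independently for each user and slot, draw a count $Z_i(t)$ as follows. If $s_i(t)=0$, set $Z_i(t)=0$. If $s_i(t)=1$, give each value $z\ge1$ probability $e^{-q_i}q_i^{z-1}/z!$, and give the remaining probability to $0$. Then $Z_i(t)$ is Poisson$(q_i)$, and its conditional mean given the requests is $s_i(t)$.

Create $Z_i(t)$ points at independent uniform positions in $[t,t+1)$. Independently, give each point the length $\ell$ with probability $r_{i\ell}$, and discard it with the remaining probability. By (5) and (6), the retained points form a Poisson process on $[1,n+1)$ of rate $\nu=\theta_{\rm per}/w$, with i.i.d. lengths. Its load is
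$$a=\frac1w\sum_\ell\ell\mu_\ell\le k.$$

Fix the optimal clairvoyant schedule, which is a function of the requests. A point of length $\ell$ at $v\in[t,t+1)$ defines the interval $(v-\ell,v]$. The integers in this interval are $t-\ell+1,\dots,t$. Call the point *stale* if its interval contains no fetch, that is, if $A(t)\ge\ell$. Let $G$ be the number of stale points. Conditioning on the requests and using (6) shows that the expected age cost is at least $w\,\mathbb E[G]$.

*Packing the intervals.* Run a $j$-server loss system backward in time from $n+1$, starting in an independent stationary state. Its arrivals are the points, and its holding times are their lengths. Every integer lies in at most $j$ admitted intervals. Hence at most $jF+G$ points are admitted. By Erlang's formula and the monotonicity of $B$ in the load,
$$j\,\mathbb E[F]+\mathbb E[G]\ge n\nu\big(1-B(j,a)\big)\ge n\nu\big(1-B(j,k)\big).$$
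Interpolate between $j=\lfloor k\rfloor$ and $j=\lfloor k\rfloor+1$, and multiply by $w$. This gives $\mathbb E[J_n]\ge n\theta_{\rm per}(1-B(k,k))$. The bound $B(k,k)\le k^{-1/2}$ is Lemma 1. ∎

## Appendix D. Proof of Theorem 4

*Proof of Part 1.* Let $u(t)=\mathbf 1\{M(t)\ge1\}$. Every slot with $u(t)=1$ either pays an age cost of at least $1$, or lies in a window of $\ell$ slots that begins with a fetch. The window of a fetch in slot $t$ contains at most $1+u(t+1)+\dots+u(t+\ell-1)$ such slots.

For a causal policy this sum is independent of the decision in slot $t$, and its mean is $1+q'(\ell-1)=C_f$. So $nq'\le\mathbb E[J_n]$, and $\theta^*\ge q'$.

Now apply the schedule of Lemma 5 to the stream $u$. Requests beyond the first in each slot add at most $\lambda-q'$ to its average cost. Thus
$$\theta_c\le q'\big(1-\tilde B_{\ell-1,q'}(C_f)\big)+\lambda-q'.$$
For fixed $N$, we have $\lambda-q'=o(q')$. The Poisson limit in the formula of Lemma 3 gives $\tilde B_{\ell-1,q'}(C_f)\to B(a+1,a)$. The claim follows.

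*Proof of Part 2.* A period $T$ costs $(k+q(T-\ell)^+)/T$, so $\theta_{\rm per}=q$ and $L=\ell$. Theorem 3 and Lemma 5 give
$$1-B(k,k)\le\theta_c/\theta_{\rm per}\le1-\tilde B_{\ell-1,q}(k).$$
The right side converges to the left.

*Proof of Part 3.* Let $\sigma^2=Nq(1-q)$ and $\xi(t)=\lambda-M(t)$. We measure savings relative to fetching in every slot, which costs $\lambda$ per slot. A slot with $A(t)=1$ saves $\xi(t)$. A slot with $A(t)\ge2$ saves at most $(\lambda-2M(t))^+\le\xi(t)^2/\lambda$, whose mean is at most $1$.

The variables $\xi(t)/\sigma$ are uniformly integrable and converge in distribution to a standard normal variable $Z$ as $N\to\infty$. Let $b=0.28\sigma$. Since $\mathbb E[(Z-0.28)^+]<0.275$, we have $\mathbb E[(\xi(t)-b)^+]\le b$ for large $N$.

For a causal policy, put $I(t)=\mathbf 1\{A(t-1)=0\}$ and $D(t)=\mathbf 1\{A(t)=1\}$. Since $D(t)\le I(t)$,
$$D(t)\xi(t)\le I(t)(\xi(t)-b)^++bD(t).$$
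The variable $I(t)$ is independent of $\xi(t)$, and $D(t)+I(t+1)\le1$. Summing expectations gives $\sum_{t\le n}\mathbb E[D(t)\xi(t)]\le b(n+1)$. Hence
$$\theta^*\ge\lambda-0.28\sigma-1.$$

A clairvoyant SCSP can omit the fetch exactly when $\xi(t)>\max\{0,\xi(t-1),\xi(t+1)\}$. No two such slots are adjacent, so each saves $\xi(t)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The saving per slot, divided by $\sigma$, converges to
$$\int_0^\infty z\,\phi(z)\Phi(z)^2dz=\frac1{4\sqrt{2\pi}}+\frac1{\sqrt\pi}\Big(\frac14+\frac{\arctan(2^{-1/2})}{2\pi}\Big)>0.296.$$
So $\theta^*-\theta_c\ge0.01\sigma$ for large $N$. Since $\theta^*\le\lambda$, we obtain $S\ge0.01\,\sigma/\lambda$. ∎
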